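# A minimum violation variable metric method with optimal global complexity and nearly optimal order of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vlček and Lukšan (2020) proposed positive definite updates that violate the previous quasi-Newton equations as little as possible. We show that a weighted form of this principle leads to a method that can hardly be improved, globally or locally. The method stores $m$ pairs of difference vectors, evaluates one gradient per iteration and has no restarts or fallback steps. For every function bounded from below with a Lipschitz gradient, convex or not, it finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ evaluations, independently of $m$ and of the dimension $N$. If $m\ge N$ and the iterates converge to a minimizer with a positive definite, locally Lipschitz Hessian, the R-order is at least the root $\tau_N>1$ of $\tau^{N+1}=\tau^N+1$. No linear independence of the steps is assumed. For $N\ge2$, no deterministic first-order method can guarantee an order above $\tau_{N-1}$. For $N\ge15$, a second method exceeds $\tau_N$ on uniformly convex functions with a Lipschitz Hessian and known constants. Thus the classical secant order is not the limit for minimization.

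**Keywords:** Unconstrained minimization, variable metric methods, variationally derived methods, global convergence, order of convergence, lower bounds

## 1 Introduction

We consider the problem
$$\min f(x):\ x\in\mathcal R^N,$$
where $f$ is differentiable with gradient $g$. A variable metric (VM) method generates points $x_{k+1}=x_k+s_k$, where $s_k=t_kd_k$, $d_k=-H_kg_k$, $g_k=g(x_k)$ and $H_k=B_k^{-1}$ is symmetric positive definite. Our stepsize $t_k$ is the largest of the numbers $1,\frac12,\frac14,\dots$ satisfying
$$f(x_k+t_kd_k)-f(x_k)\le\varepsilon_1t_k\,g_k^Td_k,\qquad 0<\varepsilon_1<1/2. \tag{1.1}$$
With $y_j=g_{j+1}-g_j$, past information is expressed by the quasi-Newton (QN) equations
$$H_ky_j=s_j,\qquad j<k. \tag{1.2}$$

For non-quadratic $f$, a symmetric matrix generally cannot satisfy two of these equations at once [16]. Vlček and Lukšan [19] therefore minimize a measure of their violation. They report good numerical results and obtain R-linear convergence for uniformly convex functions, reverting to a standard update whenever certain tests fail. This leaves open whether minimum violation provably accelerates convergence, and how much any use of the previous equations could achieve.

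We answer both questions as follows.

- A weighted minimum violation update gives the complexity $O(\varepsilon^{-2})$ for all functions bounded from below with a Lipschitz gradient (Theorem 5.1). This is the best dimension-free order for first-order methods [4].
- Near a nondegenerate minimizer with a Lipschitz Hessian, the same method has R-order at least $\tau_r$, provided that it stores at least $r$ pairs. Here $r\le N$ is the dimension of the span of the gradients (Theorem 6.1).
- On uniformly convex functions with a Lipschitz Hessian, the best order per evaluation of a deterministic first-order method is at most $\tau_{N-1}$ for $N\ge2$, and is greater than $\tau_N$ for $N\ge15$ (Theorems 7.1 and 7.2).

The BFGS method and its limited-memory version can fail for non-convex functions [5, 6]. The cautious rule of [11] restores convergence by skipping updates, with a threshold that depends on the gradient. Our weights have a related effect. The explicit local rates for BFGS in [15] are superlinear, but do not give an order above one. Broyden's method converges $2N$-step quadratically [7].

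The order $\tau_N$ is known for Wolfe's nonsymmetric secant method [20] when the steps stay uniformly linearly independent [13]. Stabilized variants [2, 8, 14] use auxiliary evaluations. Orders of this type for VM methods were obtained in [17] under additional assumptions on the iterates. The recent BFGS variant [21] attains the order $\tau_{N-1}$ per iteration, but uses Hessian-vector products and a gradient descent safeguard. We know of no earlier positive definite VM method with the properties in the first two items above.

Penalized QN equations were studied in [1, 9], and regularized symmetric multisecant updates in [18]. The criterion in Theorem 3.1 and its matrix equation appear in [12] as a way to fit a preconditioner. The determinant argument of Section 6 adapts a device from regression analysis [10]. Section 7.1 follows the adversary approach used for one variable in [3].

Section 2 recalls the necessary background. The update is derived in Section 3 and the algorithm is stated in Section 4. Sections 5 and 6 treat its global and local convergence, and Section 7 compares it with all deterministic first-order methods.

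We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The relation $P\preceq Q$ means that $Q-P$ is positive semidefinite.

## 2 The violation matrix and the secant order

Let the columns of $S,Y$ be stored vectors $s_j,y_j$, and let $A=S^TY$. The violation of $HY=S$ is measured in [19] by the trace of
$$\Delta=(HY-S)^TH^{-1}(HY-S). \tag{2.1}$$
There it is minimized within a family of block BFGS updates, with the latest equations imposed exactly. We use the same measure, but impose no equation exactly and minimize over all positive definite matrices.

A sequence $x_k\to x^*$ has *R-order at least* $\tau$ if
$$\liminf_{k\to\infty}\big(\ln(1/|x_k-x^*|)\big)^{1/k}\ge\tau .$$
It then reaches the accuracy $\varepsilon$ within $(1+o(1))\ln\ln(1/\varepsilon)/\ln\tau$ steps.

For $n\ge1$, the *secant order* $\tau_n>1$ is defined by
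$$\tau_n^{\,n}(\tau_n-1)=1. \tag{2.2}$$
The numbers $\tau_n$ decrease, so $\tau_n^{\,n}=1/(\tau_n-1)$ increases. Consequently
$$1<\ln\tau_{N-1}/\ln\tau_N<N/(N-1),\qquad N\ge2. \tag{2.3}$$

## 3 A variationally derived VM update

### 3.1 The new update

Near a nondegenerate minimizer with a Lipschitz Hessian, the pair $(s_j,y_j)$ deviates from the Hessian at the solution by $O(|s_j||g_j|)$. We therefore normalize it as
$$\bar s_j=\frac{s_j}{|s_j||g_j|},\qquad \bar y_j=\frac{y_j}{|s_j||g_j|}. \tag{3.1}$$
In iteration $k$, the matrices $\bar S,\bar Y$ contain at most $m$ such pairs with $j<k$. Put
$$\gamma_k=\min_{j\le k}|g_j|,\qquad \omega_k=\gamma_{\lfloor k/2\rfloor}/\sqrt m, \tag{3.2}$$
$$U=[\,I,\ \omega_k\bar S\,],\qquad V=[\,I,\ \omega_k\bar Y\,],\qquad P_k=UU^T,\qquad Q_k=VV^T. \tag{3.3}$$
We define $H_k$ as the minimizer of $\operatorname{Tr}\Delta$ for the equations $HV=U$, that is, of
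$$\Psi_k(H)=\|H^{1/2}(V-H^{-1}U)\|_F^2=\operatorname{Tr}(HQ_k+H^{-1}P_k)-2\operatorname{Tr}U^TV. \tag{3.4}$$
The first $N$ columns of $U,V$ represent the initial matrix $I$. Any other initial matrix can be reduced to this one by a linear change of variables. We omit the index $k$ in the rest of this section.

**Theorem 3.1.** *The unique minimizer of $\Psi$ over the symmetric positive definite matrices is*
$$H=Q^{-1/2}(Q^{1/2}PQ^{1/2})^{1/2}Q^{-1/2}, \tag{3.5}$$
*and it satisfies $HQH=P$.*

**Proof.** Since $P,Q\succeq I$, the matrix (3.5) is well defined and positive definite. Multiplication gives $HQH=P$, so $\operatorname{Tr}H^{-1}P=\operatorname{Tr}HQ$. For any symmetric positive definite $X$ it follows that
$$\Psi(X)-\Psi(H)=\operatorname{Tr}(XQ-2HQ+X^{-1}HQH)=\|X^{-1/2}(X-H)Q^{1/2}\|_F^2 .$$
The right side is positive unless $X=H$. □

The matrix (3.5) is the geometric mean of $P$ and $Q^{-1}$. If $U,V$ are replaced by nonsingular square matrices $S,Y$, it becomes $S(AA^T)^{-1/2}S^T$. This is the form of the first update in [19] when no equation is imposed exactly.

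### 3.2 Properties of the update

The first lemma holds for arbitrary pairs, including those with $s_j^Ty_j\le0$.

**Lemma 3.1.** *We have $\|H\|^2\le\|P\|$ and $\|B\|^2\le\|Q\|$.*

**Proof.** From $P,Q\succeq I$ we get $H^2\preceq HQH=P$ and $B^2\preceq BPB=Q$. □

The second lemma compares $B$ with any matrix that fits the data.

**Lemma 3.2.** *Let $G$ be symmetric positive definite and $\psi=\Psi(G^{-1})$. Then $\|H\|,\|B\|\le\psi+2$, and for all $u\in\mathcal R^N$*
$$|(B-G)u|\le\sqrt\psi\,\Big(\sqrt{\psi+2}+\|G\|^{1/2}\Big)\,(u^TP^{-1}u)^{1/2}. \tag{3.6}$$

**Proof.** Minimality gives $\Psi(H)\le\psi$. The first $N$ columns contribute $\operatorname{Tr}(H+B-2I)$ to $\Psi(H)$. Thus every eigenvalue $h$ of $H$ satisfies $h+1/h-2\le\psi$, which proves the first assertion.

By (3.4), $\|V-BU\|\le\|B\|^{1/2}\sqrt\psi$ and $\|V-GU\|\le\|G\|^{1/2}\sqrt\psi$. The sum of these numbers bounds $\|(B-G)U\|$. Finally, $u=U(U^TP^{-1}u)$ and $|U^TP^{-1}u|^2=u^TP^{-1}u$. □

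## 4 Implementation

When the memory is full, we discard the pair whose step is best represented by the others. This need not be the oldest pair.

**Procedure 4.1** *(Updating of the stored pairs)*

*Given:* The matrices $\bar S,\bar Y$, the pair $\bar s_k,\bar y_k$ and the number $\omega_{k+1}$.

*(i):* Append $\bar s_k$ to $\bar S$ and $\bar y_k$ to $\bar Y$. If there are at most $m$ pairs, return.

*(ii):* For each stored $j$ compute $\ell_j=\bar s_j^T(\omega_{k+1}^{-2}I+\bar S\bar S^T)^{-1}\bar s_j$.

*(iii):* Delete a pair with the smallest $\ell_j$ and return.

**Algorithm 4.1**

*Data:* A memory size $m\ge1$ and a parameter $\varepsilon_1\in(0,1/2)$.

*Step 1: Initiation.* Choose $x_0$, let $\bar S,\bar Y$ be empty and set $k:=0$.

*Step 2: Direction vector.* If $g_k=0$, stop. Otherwise compute $d_k=-H_kg_k$ by (3.5).

*Step 3: Line search.* Find $t_k$ by backtracking in (1.1). Compute $x_{k+1}$ and $g_{k+1}$.

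*Step 4: Updating.* If $g_{k+1}=0$, stop. Otherwise apply Procedure 4.1, set $k:=k+1$ and go to Step 2.

No matrix of order $N$ has to be formed. Let the columns of $Z$ be an orthonormal basis of the range of $[\bar S,\bar Y]$. Both $P$ and $Q$ equal the identity on its orthogonal complement. Therefore
$$H=I+Z(\hat H-I)Z^T, \tag{4.1}$$
where $\hat H$ is given by (3.5) with $Z^TPZ$ and $Z^TQZ$. These small matrices, the numbers $\ell_j$ and the representation of $Z$ by the stored vectors can all be computed from the Gram matrix of $[\bar S,\bar Y]$. Apart from the line search, an iteration costs $O(Nm+m^3)$ operations.

## 5 Global convergence

**Assumption 5.1.** *The function $f$ is bounded from below and its gradient is Lipschitz continuous on $\mathcal R^N$ with a constant $L$.*

We put $\Lambda=\max[1,L]$ and $D=4\Lambda^2(f(x_0)-\inf f)/\varepsilon_1$.

**Lemma 5.1.** *Under Assumption 5.1,*
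$$t_k\ge\min\big[1,\ 1/(2L\|H_k\|)\big],\qquad f(x_k)-f(x_{k+1})\ge\varepsilon_1t_k|g_k|^2/\|B_k\|. \tag{5.1}$$

**Proof.** We have $f(x_k+td_k)-f(x_k)\le t\,g_k^Td_k+Lt^2|d_k|^2/2$ and $|d_k|^2\le-\|H_k\|\,g_k^Td_k$. Hence (1.1) holds for all $t\le1/(L\|H_k\|)$, which gives the first bound. The second follows from (1.1) and $-g_k^Td_k\ge|g_k|^2/\|B_k\|$. □

**Theorem 5.1.** *Let Assumption 5.1 hold. For any $m\ge1$, Algorithm 4.1 satisfies*
$$\min_{j\le k}|g_j|^2\le\frac{8D}{k+1}. \tag{5.2}$$
*It finds a point with $|g|\le\varepsilon$ within $K=8D/\varepsilon^2$ iterations, using at most $K(4+\log_2\Lambda)$ trial points in the line searches.*

**Proof.** We may suppose that $g_k\ne0$. Put $q_j=\gamma_{\lfloor j/2\rfloor}/\gamma_j\ge1$. The vectors stored in iteration $j$ satisfy $|\bar s_i|\le1/\gamma_j$ and $|\bar y_i|\le L/\gamma_j$. Thus $\|P_j\|\le2q_j^2$ and $\|Q_j\|\le2\Lambda^2q_j^2$. Lemmas 3.1 and 5.1 give
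$$t_j\ge\frac1{2\sqrt2\,\Lambda q_j},\qquad f(x_j)-f(x_{j+1})\ge\frac{\varepsilon_1}{4\Lambda^2}\,\frac{\gamma_j^4}{\gamma_{\lfloor j/2\rfloor}^2}. \tag{5.3}$$
Sum the second inequality over $\lfloor k/2\rfloor\le j\le k$. Since $\gamma_j$ is nonincreasing, we obtain
$$\tfrac12(k+1)\,\gamma_k^4\le D\,\gamma_{\lfloor k/4\rfloor}^2 .$$
Let $\xi_k=(k+1)\gamma_k^2$. In view of $k+1\le4(\lfloor k/4\rfloor+1)$, this implies $\xi_k^2\le8D\,\xi_{\lfloor k/4\rfloor}$. For $k=0$ we get $\xi_0\le8D$, and induction proves (5.2).

As long as $\gamma_k>\varepsilon$, inequality (5.2) gives $k+1<K$ and $q_k^2\le2K/(k+1)$. By (5.3), iteration $k$ uses at most
$$3+\log_2\Lambda+\tfrac12\log_2\big(K/(k+1)\big)$$
trial points. The last assertion follows from $\sum_{1\le i\le K}\ln(K/i)\le K$. □

Applied to $f/L$, the algorithm reaches $|g|\le\varepsilon$ within $32L(f(x_0)-\inf f)/(\varepsilon_1\varepsilon^2)$ iterations. By [4], in sufficiently high dimension every first-order method needs at least an absolute constant times $L(f(x_0)-\inf f)/\varepsilon^2$ evaluations in the worst case. For fixed $\varepsilon_1$, the two bounds agree up to a constant factor.

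## 6 Order of convergence

**Assumption 6.1.** *Assumption 5.1 holds and Algorithm 4.1 generates an infinite sequence converging to a point $x^*$. The Hessian of $f$ exists and is Lipschitz continuous near $x^*$, and $G=\nabla^2f(x^*)$ is positive definite.*

Theorem 5.1 then gives $g(x^*)=0$. For uniformly convex $f$, convergence of the sequence need not be assumed, since it follows from (5.2) and the decrease of $f(x_k)$.

In this section, $C$ denotes constants that may depend on $f$, $m$ and the generated sequence, but not on the iteration indices. We put
$$u_k=s_k/|s_k|,\qquad \lambda_k=(u_k^TP_k^{-1}u_k)^{1/2}\le1 .$$
The number $\lambda_k$ is small when the stored steps describe the new direction well.

**Lemma 6.1.** *Let Assumption 6.1 hold. For any $m\ge1$ there are $C$, $\vartheta\in(0,1)$ and $\lambda_*>0$ such that for all $k$*

*(a) $\|H_k\|\le C$, $\|B_k\|\le C$ and $t_k\ge1/C$,*

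*(b) $|g_j|\le C\vartheta^{\,j-k}|g_k|$ for $j\ge k$,*

*(c) $t_k=1$ whenever $\lambda_k\le\lambda_*$,*

*(d) $|g_{k+1}|\le C\lambda_k|g_k|$.*

**Proof.** The positive numbers $|x_k-x^*|$, $|g_k|$ and $(f(x_k)-f(x^*))^{1/2}$ have bounded mutual ratios for large $k$, and hence for all $k$. Since $f(x_k)$ decreases, Lipschitz continuity of the Hessian yields
$$|y_k-Gs_k|\le C|s_k||g_k|,\quad\text{that is,}\quad|\bar y_k-G\bar s_k|\le C. \tag{6.1}$$
Therefore $\Psi_k(G^{-1})\le C$, and (a) follows from Lemmas 3.2 and 5.1. Then (5.1) shows that $f(x_k)-f(x^*)$ is reduced by a fixed factor in each iteration, which proves (b).

In particular, $\gamma_k\le|g_k|\le C\gamma_k$. Using (3.6) and $\lambda_k\ge\|P_k\|^{-1/2}\ge\gamma_k/(\sqrt2\,\gamma_0)$, we obtain
$$|(B_k-G)u_k|\le C\lambda_k,\qquad|g_k|\le C\lambda_k. \tag{6.2}$$
For large $k$, Taylor's formula and $B_kd_k=-g_k$ give
$$f(x_k+d_k)-f(x_k)=\tfrac12g_k^Td_k+\tfrac12d_k^T(G-B_k)d_k+O(|g_k|^3)=\tfrac12g_k^Td_k+O(\lambda_k|g_k|^2).$$
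Since $-g_k^Td_k\ge|g_k|^2/C$ and $\varepsilon_1<1/2$, the unit step is accepted when $\lambda_k$ is small. Decreasing $\lambda_*$ to exclude the finitely many initial indices proves (c).

If $t_k=1$, then $g_{k+1}=y_k-B_ks_k$ and (d) follows from (6.1) and (6.2). Otherwise $\lambda_k>\lambda_*$ and (d) follows from (b). □

Thus the convergence is R-linear for every memory size.

Let $\mathcal V$ be the span of all $g_k$, and let $r=\dim\mathcal V$. By (4.1) and induction, all $s_k,y_k$ lie in $\mathcal V$. We regard
$$W_k=\omega_k^{-2}P_k=\omega_k^{-2}I+\bar S\bar S^T$$
as an operator on $\mathcal V$. The next lemma shows that Procedure 4.1 loses little information.

**Lemma 6.2.** *If $m\ge r$, then $W_{k+1}\succeq(W_k+\bar s_k\bar s_k^T)/(m+1)$.*

**Proof.** Let $W=\omega_{k+1}^{-2}I+\bar S\bar S^T$ be formed after step (i) of the procedure. Since $\omega_{k+1}\le\omega_k$, we have $W\succeq W_k+\bar s_k\bar s_k^T$. If no pair is deleted, then $W_{k+1}=W$.

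Otherwise the $m+1$ numbers $\ell_j$ have the sum $\operatorname{Tr}(W^{-1}\bar S\bar S^T)\le r\le m$. The deleted pair therefore has $\ell_j\le m/(m+1)$. As $\bar s_j\bar s_j^T\preceq\ell_jW$, we get $W_{k+1}\succeq W/(m+1)$. □

The idea of the following proof is that every step either reduces the gradient sharply or increases $\det W_k$ sharply. The determinant is bounded by the product of only $r$ weights. This alternative replaces the assumption of linear independence.

**Theorem 6.1.** *Let Assumption 6.1 hold and let $m\ge r$. Then $\{x_k\}$ has R-order at least $\tau_r\ge\tau_N$. Moreover, the first $k$ iterations evaluate $f$ or $g$ at only $k+o(k)$ points.*

**Proof.** (i) Put $a_k=\ln(\gamma_0/\gamma_k)$. This sequence is nonnegative and nondecreasing, and it differs from $\ln(1/|g_k|)$ by a bounded amount. By Lemmas 6.2 and 6.1(d),
$$\frac{\det W_{k+1}}{\det W_k}\ge\frac{1+\bar s_k^TW_k^{-1}\bar s_k}{(m+1)^r}\ge\frac{\omega_k^2\lambda_k^2}{C|g_k|^2}\ge\frac{\omega_k^2|g_{k+1}|^2}{C|g_k|^4}.$$
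Taking logarithms and summing, we find for $k\ge1$
$$\tfrac12\ln\det W_{k+1}\ge\sum_{j=0}^k\big(a_j-a_{\lfloor j/2\rfloor}\big)-a_{k+1}-Ck. \tag{6.3}$$

Let $k\ge2r$ and $0\le i<r$. The terms $\bar s_j\bar s_j^T$ of $W_{k+1}$ with $j>k-i$ have total rank at most $i$. The remaining part has norm at most
$$\omega_{k+1}^{-2}+m\gamma_{k-i}^{-2}\le2m\gamma_{k-i}^{-2}.$$
This number therefore bounds the $(i+1)$-th largest eigenvalue of $W_{k+1}$. Hence $\frac12\ln\det W_{k+1}\le a_k+\dots+a_{k-r+1}+C$. Together with (6.3), this gives
$$a_{k+1}\ge\sum_{j=0}^{k-r}a_j-\sum_{j=0}^ka_{\lfloor j/2\rfloor}-C_0k \tag{6.4}$$
for some constant $C_0$.

(ii) Fix an integer $n\ge2$. For $j\ge2(r+n)$ we have $a_{\lfloor j/2\rfloor}\le a_{j-r-n}$. Thus (6.4) implies, for large $k$ and some constant $C_n$,
$$a_{k+1}\ge\sum_{i=0}^{n-1}a_{k-r-i}-C_0k-C_n .$$
By Lemma 6.1(b), there is $c>0$ such that $b_k=a_k-ck\to\infty$. Take $n$ with $(n-1)c>C_0$. Then, for all large $k$, we have $b_k>0$ and
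$$b_{k+1}\ge\sum_{i=0}^{n-1}b_{k-r-i}.$$
Induction gives $b_k\ge c_n\sigma_n^k$ for large $k$, where $c_n>0$ and $\sigma_n>1$ solves $\sum_{i=0}^{n-1}\sigma^{-r-1-i}=1$. As $n\to\infty$, the numbers $\sigma_n$ increase to the solution of $\sigma^{-r}/(\sigma-1)=1$, which is $\tau_r$. Hence $\liminf a_k^{1/k}\ge\tau_r$, which proves the first assertion.

(iii) Call an index $k$ exceptional if $\lambda_k>\lambda_*$. By Lemma 6.1(a) and (c), it remains to show that the exceptional indices have density zero.

Put $v_k=P_k^{-1}u_k\in\mathcal V$. Then $|v_k|\le1$, $u_k^Tv_k=\lambda_k^2$ and $v_k^TW_kv_k\le\omega_k^{-2}$. Fix $n$. For $k-n\le j<k$, Lemma 6.2 gives $W_k\succeq(m+1)^{-n}\bar s_j\bar s_j^T$, and so
$$|u_j^Tv_k|\le(m+1)^{n/2}\,|g_j|/\omega_k .$$
By Lemma 6.1(b), the right side tends to zero as $k\to\infty$.

Suppose that arbitrarily late blocks of $n$ consecutive indices contain $r+1$ exceptional ones. For these indices, the matrix $[u_j^Tv_k]$ has entries bounded by one, diagonal entries above $\lambda_*^2$, and entries tending to zero for $j<k$. It is eventually nonsingular, which contradicts $\dim\mathcal V=r$. The upper density of the exceptional indices is therefore at most $r/n$ for every $n$. □

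The condition $m\ge r$ always holds for $m=N$, and it can hold with much less memory. For example, let $f(x)=\phi(Fx)+\alpha|x|^2/2$, where $F$ has $l$ rows. All iterates and gradients then lie in the span of $x_0$ and the rows of $F$. Thus $m=l+1$ suffices for every $N$.

## 7 Comparison with all first-order methods

In this section the points $x_0,x_1,\dots$ are all the points at which a method evaluates $f$ or $g$. A deterministic first-order method chooses each of them from the values of $f$ and $g$ at the previous ones. Its memory and arithmetic are not restricted.

### 7.1 An upper bound for the order

**Theorem 7.1.** *Let $N\ge2$. There is a constant $K$ with the following property. For every deterministic first-order method there is $f\in C^3(\mathcal R^N)$ with $\frac12I\preceq\nabla^2f\preceq\frac32I$ and with a $1$-Lipschitz Hessian, whose minimizer $x^*$ satisfies $|x_0-x^*|\le2$ and*
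$$|x_k-x^*|\ge\tfrac12\exp\big(-K(k+N)\,\tau_{N-1}^{\,k}\big),\qquad k\ge0. \tag{7.1}$$

**Proof.** Write $\tau=\tau_{N-1}$ and $\delta_k=\exp(-K(k+N)\tau^k)$ for $k\ge1-N$. From $\tau^N=\tau^{N-1}+1$ we obtain
$$\frac{\delta_k}{\delta_{k-1}\delta_{k-N}}=\exp\big(-K\tau^{k-N}(\tau^N+N-1)\big)\le\exp(-K\tau^k),\qquad k\ge1. \tag{7.2}$$
We take $K$ so large that each $\delta_k$ is at most a tenth of its predecessor.

Let $\mathcal A_k$ be the affine hull of the points $x_j$ with $\max[0,k-N+2]\le j\le k$. We construct functions $f_k$ with minimizers $z_k$ such that
$$\operatorname{dist}(z_k,\mathcal A_k)\ge\delta_k,\qquad|z_k-z_{k-1}|\le4\delta_k\quad(k\ge1). \tag{7.3}$$
The evaluation at $x_k$ is answered by $f_k$. We start from $f_0(x)=|x-z_0|^2/2$ with $|z_0-x_0|=1$, so the first inequality also holds for $k=0$.

Let $f_{k-1}$ be given and let the method choose $x_k$. The sets $\mathcal A_{k-1}$ and $\mathcal A_k$ are generated by at most $N$ points altogether. They therefore lie in a hyperplane with a unit normal $v$, which we orient so that $v^T(z_{k-1}-x_k)\ge0$. Let $a$ be the projection of $z_{k-1}$ on $\mathcal A_{k-1}$, and put
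$$h=z_{k-1}-a,\qquad b=-2\delta_kv,\qquad R=\delta_{k-N}/2\ge\delta_{k-1}.$$
If $|h|\ge R$, let $p(x)=b^T(x-z_{k-1})$. Otherwise let
$$p(x)=\tfrac12(x-a)^TT(x-a),\qquad T=\frac{bh^T+hb^T}{|h|^2}-\frac{(b^Th)\,hh^T}{|h|^4}.$$
Here $Th=b$ and $\|T\|\le6\delta_k/\delta_{k-1}$. Both $b$ and $h$ are orthogonal to $\mathcal A_{k-1}$, so this quadratic and its gradient vanish on $\mathcal A_{k-1}$.

Fix a smooth function $\chi$ that equals one near the origin and is supported in the open unit ball. Define
$$f_k=f_{k-1}+\phi_k,\qquad\phi_k(x)=p(x)\,\chi\big((x-z_{k-1})/R\big).$$
In both cases $\nabla\phi_k(z_{k-1})=b$, and $\phi_k,\nabla\phi_k$ vanish on $\mathcal A_{k-1}$. They also vanish at $x_j$ for $j\le k-N$, because (7.3) gives
$$|x_j-z_{k-1}|\ge\delta_j-4\sum_{i>j}\delta_i>\delta_j/2\ge R .$$
Thus all previous answers remain valid.

For $0\le i\le3$, the derivatives of $\phi_k$ of order $i$ are $O(\delta_kR^{2-i}/\delta_{k-1})$. By (7.2), this is $O(\exp(-K\tau^k))$, with a constant depending only on $\chi$. For large $K$, the functions $f_k$ and their limit $f\in C^3$ therefore have the required bounds on the second and third derivatives.

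Since $\nabla f_k(z_{k-1})=b$, we have $z_k-z_{k-1}=2\delta_k\bar G^{-1}v$, where $\bar G$ is an average of Hessians of $f_k$. Hence $|z_k-z_{k-1}|\le4\delta_k$ and $v^T(z_k-x_k)\ge\frac43\delta_k$, which proves (7.3).

The method generates the same points for $f$, and $x^*=\lim z_k$. Now (7.3) yields $|x_k-x^*|\ge\delta_k/2$ and $|x_0-x^*|\le2$. □

By (2.3) and Theorem 6.1, Algorithm 4.1 with $m=N$ is within the factor $N/(N-1)+o(1)$, as $\varepsilon\to0$, of the number of evaluations that any deterministic first-order method can guarantee.

### 7.2 A method that exceeds the secant order

The gap between Theorems 6.1 and 7.1 cannot be closed by lowering the upper bound to $\tau_N$. Symmetry, which forces the QN equations to be violated, also makes the direction of the next error predictable.

**Theorem 7.2.** *Let $N\ge15$. There is $\sigma>\tau_N$ with the following property. Given $0<\mu\le L$ and $M>0$, some deterministic method using only gradients has R-order at least $\sigma$ for every $f$ with $\mu I\preceq\nabla^2f\preceq LI$ and an $M$-Lipschitz Hessian.*

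**Proof.** (i) *Parameters.* Write $\tau=\tau_N$. Since $1.5^5(1.5^{1/3}-1)>1$, we have $\tau^3<3/2$. Choose $\beta$ and $\epsilon$ with
$$2<\beta<1/(\tau^3-1),\qquad 0<\epsilon<(\tau-1)/4<1/25,$$
and put $\rho=\sigma^N+\beta\epsilon$. By (2.2), the inequalities
$$\rho+1+\sigma+\sigma^2+\epsilon>\rho\sigma^3,\qquad\rho+1-\epsilon>\sigma^{N+1},\qquad\rho+1+\sigma-\epsilon>\sigma^{N+2}$$
hold for $\sigma=\tau$. We fix $\sigma>\tau$ for which they still hold and $\sigma^3<2$.

The method works in cycles of three evaluations. A cycle has a small parameter $\nu$, and the next cycle has the parameter $\nu^{\sigma^3}$. Put
$$\nu_i=\nu^{\sigma^{i-1}},\qquad\theta=\nu^\epsilon,\qquad\delta=\nu^\rho .$$
Then $\nu_{i+1}\le\theta^4\nu_i$ and $\nu\le\theta^{25}$. As $\nu\to0$,
$$\delta\theta\nu_1\nu_2\nu_3=o(\delta^{\sigma^3}),\quad\frac\delta{\theta^2}=o(\nu_{N+1}),\quad\frac{\delta\nu_1}\theta=o(\nu_{N+2}),\quad\frac{\delta\nu_1\nu_2}\theta=o(\nu_{N+3}). \tag{7.4}$$
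All estimates below are uniform in $f$, and the initial $\nu$ is taken sufficiently small.

(ii) *Models.* Each point $x_j$ used below comes with a known bound $\bar d_j$ for its distance from $x^*$. For the points of a cycle, this bound is a constant multiple of the order of magnitude stated in (iv). A *model* is a pair $(z,B)$, with $B$ symmetric and $\mu I\preceq B\preceq LI$, such that
$$|g(x_j)-B(x_j-z)|\le M\bar d_j^{\,2}$$
at all these points evaluated so far. Models exist, since $(x^*,G)$ with $G=\nabla^2f(x^*)$ is one. The method may select any of them.

For the analysis we change coordinates so that $G=I$. Put $E=B-I$, $w_j=x_j-x^*$ and $u_j=(x_j-x_{j+1})/|x_j-x_{j+1}|$. Every model satisfies
$$B(z-x^*)=Ew_j+O(\bar d_j^{\,2}),\qquad Eu_j=O(\bar d_j). \tag{7.5}$$
The second relation holds once $x_{j+1}$ has been evaluated. It follows by subtraction, because $|w_j|$ will be of exact order $\bar d_j$ and $\bar d_{j+1}=o(\bar d_j)$.

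(iii) *The invariant.* Denote the points of the current cycle by $x_0,x_1,x_2$. Apply Gram–Schmidt orthonormalization to the $N$ consecutive steps that end at $x_0$, starting with the latest. Call the resulting vectors $e_N,\dots,e_1$; their signs are immaterial. We maintain three properties.

(a) The method knows a point $z_0$ with $|z_0-x^*|\le\delta$.

(b) After the evaluation at $x_0$, every model satisfies $|Ee_i|\le2^{-i}\nu_i$ for $1\le i\le N$.

(c) Before choosing $x_0$, the method knows $e_1,e_2,e_3$ up to errors $o(\theta^2)$.

Properties (b) and (c) will hold for any choice of $x_0$ with $|x_0-z_0|\le2\delta/\theta$. In the formulas for $x_0,x_1,x_2$ the method uses the approximations from (c). Their errors are absorbed by the remainder terms.

(iv) *One cycle.* Evaluate the gradient at
$$x_0=z_0+\delta(3e_1+e_2/\theta).$$
Then $|w_0|$ is of exact order $\delta/\theta$, and $e_1^Tw_0$ is positive and of exact order $\delta$. By (b) and the symmetry of $E$, we have $Ee_1=O(\nu_1)e_1+O(\nu_2)$. By (7.5), the center $z_1$ of a model therefore satisfies
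$$z_1-x^*=\delta\nu_1\big(O(1)e_1+O(\theta^2)\big).$$

Next evaluate the gradient at $x_1=z_1+K_1\delta\nu_1e_1$, with a sufficiently large constant $K_1$. Then $|w_1|$ is of exact order $\delta\nu_1$ and $w_1/|w_1|=e_1+O(\theta^2)$. Also $u_0=e_2+O(\theta)$, and $e_1^Tu_0$ is of exact order $\theta$. Hence the unit vector orthogonal to $u_0,e_3,\dots,e_N$ is
$$v=e_1-\eta e_2+O(\theta^2),\qquad\eta\text{ of exact order }\theta,$$
and the method knows it up to $o(\theta^2)$.

By (b), (7.4) and (7.5), every model now has $E=O(\nu_3)$ on the orthogonal complement of $v$. Symmetry gives $E=\xi vv^T+O(\nu_3)$ for some scalar $\xi$, and $|Ee_2|\le\nu_2$ gives $\xi=O(\nu_2/\theta)$. With $\delta_*=\delta\nu_1\nu_2/\theta$, the center $z_2$ of a model thus satisfies
$$z_2-x^*=\delta_*\big(O(1)v+O(\theta^2)\big).$$

Finally evaluate the gradient at $x_2=z_2+\delta_*(K_2v+K_3\theta^2e_3)$, choosing first $K_2$ and then $K_3$ sufficiently large. Then $|w_2|$ is of exact order $\delta_*$, $u_1=e_1+O(\theta^2)$ and
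$$w_2/|w_2|=u_1-\eta u_0+\kappa\theta^2e_3+O(\theta^2). \tag{7.6}$$
Here $\kappa$ lies between $K_3/(2K_2)$ and $2K_3/K_2$. For small $\nu$, the constant in the last term does not depend on $K_3$.

The vectors $u_0,u_1,e_3,\dots,e_N$ form a nearly orthonormal basis, so every model now has $\|E\|=O(\nu_3)$. By (7.4)–(7.6), its center $z_3$ satisfies
$$|z_3-x^*|=O\big(\delta_*(\delta/\theta+\theta^2\nu_3)\big)=O(\delta\theta\nu_1\nu_2\nu_3)=o(\delta^{\sigma^3}).$$
This is (a) for the next cycle. The extra factor $\theta$ is the gain over three ordinary secant steps.

(v) *Restoring (b) and (c).* Let $x_3$ be the first point of the next cycle. Since $(\rho-\epsilon)(\sigma^3-1)\ge1+\sigma+\sigma^2$, we have $|w_3|=O(\nu|w_2|)$. Hence (7.6) also holds with $u_2$ on the left. Define
$$p_3=u_2,\qquad p_2=(u_1-u_2)/\eta,\qquad p_1=(u_2-u_1+\eta u_0)/(\kappa\theta^2).$$
Then $p_3=e_1+o(1)$, $p_2=e_2+o(1)$ and $p_1=e_3+O(1/\kappa)$. After the evaluation at $x_3$, relation (7.5) gives
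$$Ep_1=O(\delta/\theta^2),\qquad Ep_2=O(\delta\nu_1/\theta),\qquad Ep_3=O(\delta_*).$$
Thus $Ep_i=o(\nu_{N+i})$ by (7.4).

Up to signs, the next basis $e_N',\dots,e_1'$ is the orthonormalization of $p_3,p_2,p_1,e_N,\dots,e_4$. For large $K_3$ and small $\nu$, the matrix with these columns has singular values at least $1/2$. The coefficients in the orthonormalization are therefore at most $2$ in modulus, and
$$|Ee_i'|\le\big(2^{-i-2}+o(1)\big)\nu_{i+3}\le2^{-i}\nu_{i+3}.$$
This is (b).

To obtain (c), the method orthonormalizes the steps with $z_3$ in place of $x_3$, using the inner product given by a current model matrix. This changes the vectors $p_i$ by $O(\nu/\theta^2)$ and the inner product by $O(\nu)$. The resulting error is $o(\theta^4)$, which suffices because $\sigma^3<2$.

(vi) *The start.* Gradient descent, stopped by the size of the gradient, provides an evaluated point $z_0$ satisfying (a). We include it among the points that define the models. We then evaluate the gradient at the $N$ points obtained by adding $c\nu_i$ to the $i$-th original coordinate of $z_0$, for $i=1,\dots,N$.

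The $N$ steps ending at $x_0$ have directions tending to those of the coordinate axes. By (7.5), $E$ is $O(c\nu_i)$ on the $i$-th direction, so (b) holds for a small constant $c$. Property (c) follows as in (v), since $\|E\|=O(\nu)$ and $\delta/(\theta\nu_N)=O(\nu^{1/\sigma})$.

All points of a cycle lie within $O(\nu)$ of $x^*$, and $\ln(1/\nu)$ is multiplied by $\sigma^3$ after every three evaluations. The R-order is therefore at least $\sigma$. □

## 8 Conclusions

With suitable weights, minimum violation of the previous QN equations gives a positive definite VM method with the optimal $O(\varepsilon^{-2})$ complexity for smooth non-convex functions. With sufficient memory and a nondegenerate Lipschitz Hessian, the same method attains the secant order without any assumption on the geometry of its steps.

On uniformly convex functions with a Lipschitz Hessian, the best order of a deterministic first-order method lies in $[\tau_N,\tau_{N-1}]$ for $N\ge2$, and it exceeds $\tau_N$ for $N\ge15$. Its exact value remains open. For $m<r$ we have proved only the global bound and local R-linear convergence. All results assume exact arithmetic, and we have not tested the methods numerically.
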